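\documentclass[a4paper]{article}
\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Sharp regularity of unconstrained Mayer formulations\\ of optimal control problems with maximum cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how regular an unconstrained Mayer problem can be if it is equivalent, trajectory by trajectory, to minimizing the maximum of a state variable. The formulation of Molina, Rapaport and Ram\'irez has discontinuous dynamics. For locally Lipschitz systems with linear growth and compact control set, we use a change of time to build a formulation with linear cost whose dynamics has any prescribed concave modulus of continuity $\omega$, provided that its horizon exceeds $\limsup_{\delta\to0}\int_{\delta^2}^{\delta}dr/\omega(r)$. In particular, log-Lipschitz dynamics suffices. When the variable can be steered up and down at a peak, this condition is also necessary, among formulations of any dimension with bounded dynamics and Lipschitz terminal cost. Without change of time, we give formulations that are singular only at the final instant. We also give approximations from below on $[0,T]$, with speed and Lipschitz constant at most $\theta$, whose error is $O(e^{-\theta T})$ uniformly over trajectories. Under the steering assumption this uniform order is optimal.
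\end{abstract}

\section{Introduction}

We are interested in the problem
\[
\inf_{u(\cdot)}\ \max_{t\in[0,T]}y(t),
\]
where $y$ is one coordinate of a controlled system $\dot\xi=\phi(\xi,u)$ with given initial condition. Its value function solves a Hamilton--Jacobi equation with an obstacle \cite{BarronIshii}, and costs of this type also serve to treat state constraints \cite{ABZ}. Most tools of optimal control, however, are designed for terminal costs, so one would like an equivalent Mayer problem with regular data and no constraint.

The closest work is that of Molina, Rapaport and Ram\'irez \cite{MRR}. They obtain equivalent problems with Lipschitz dynamics and a state or mixed constraint. They remove the constraint at the price of a discontinuous dynamics \cite[Proposition 4.1]{MRR}, and they approximate the resulting problem from below by Lipschitz ones, without a rate \cite[Proposition 4.2]{MRR}. Other ways of removing the constraint also have a price. The exact penalizations of \cite{Dolgopolik} use the $L^\infty$ norm of the violation, which is again a maximum cost, or $L^p$ norms under further hypotheses. Squared slack variables may be only H\"older continuous at junction times \cite{TrelatMortari}. If an opponent is allowed to freeze the dynamics, a maximum cost does become a terminal cost with smooth data \cite{MBT,LeeTomlin}, but the result is a differential game.

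Our aim is to find the best regularity compatible with exact equivalence, one controller, a Lipschitz terminal cost and no constraint. Equivalence is meant trajectory by trajectory, up to a change of time (Definition \ref{def}). The main result, Theorem \ref{main}, says that under standard hypotheses there is such a problem, with horizon $S$ and dynamics of concave modulus $\omega$, as soon as
\begin{equation}\label{Sstar}
S>S^\star(\omega):=\limsup_{\delta\to0^+}\int_{\delta^2}^{\delta}\frac{dr}{\omega(r)} .
\end{equation}
It also says that \eqref{Sstar} is necessary whenever $y$ can be steered in both directions at a peak (Assumption \ref{steer}). For $\omega(r)=kr\log(1/r)$ near $0$, the condition reads $kS>\log2$. For Lipschitz dynamics it never holds. To our knowledge, neither this threshold nor the lower bounds below have appeared before.

Several ingredients are classical. Bounding the maximum of a Lipschitz function by a fractional power of an integral is standard in penalty methods (see \cite[Lemma 5.7]{KNW}), and so is the use of fractional powers to make a penalty exact \cite{Warga}. We claim no novelty for that step. We let the dynamics produce the power, using either the known loss of H\"older exponent along log-Lipschitz flows \cite[Chapter 3]{BCD}, or a gain that blows up at the final time, as in prescribed-time regulation \cite{Song}. The lower bounds come from exchanging two consecutive arcs of a control. The estimate behind this is the usual one for commutators of flows (see \cite{RS} for Lipschitz fields).

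Section \ref{sec_prelim} fixes the hypotheses and the notion of equivalence. Section \ref{sec_change} proves the main theorem. Section \ref{sec_nochange} treats formulations that keep the original time, and then Lipschitz approximations from below. Section \ref{sec_illust} gives two examples, the first of which shows that the obstruction affects optimal values too. Section \ref{sec_conclusion} compares the formulations.

\section{Problem and hypotheses}\label{sec_prelim}

All spaces carry the maximum norm, and $r^+=\max(r,0)$. We write $\xi=(x,y)\in\Rset^n\times\Rset$ and $\phi=(f,g)$, and consider
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=f(x,y,u)\\
\dot y=g(x,y,u)
\end{array}\right.\qquad \xi(0)=(x_0,y_0),\quad u(t)\in U .
\end{equation}
The following hypothesis is in force everywhere.

\begin{assum}\label{basic}$ $
\begin{enumerate}[label=\roman*.]
\item The set $U\subset\Rset^p$ is non-empty and compact.
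\item The map $\phi$ is continuous, and locally Lipschitz in $\xi$ uniformly in $u$.
\item One has $\|\phi(\xi,u)\|\le C(1+\|\xi\|)$ for some constant $C$.
\end{enumerate}
\end{assum}

Let $\cS$ be the set of solutions of \eqref{sys} on $[0,T]$ for measurable controls. They stay in a common compact set, and we fix $M>0$ such that $|\dot y|\le M$ for all of them. The problem is
\[
\cP:\quad \bar y:=\inf_{\xi(\cdot)\in\cS}\ \max_{t\in[0,T]}y(t).
\]
If the sets $\phi(\xi,U)$ are convex, then $\cS$ is compact for uniform convergence (Filippov's theorem) and $\cP$ has an optimal solution. Convexity is assumed only where we say so.

By a \emph{Mayer problem} we always mean a problem
\[
\cM:\quad \inf\Phi(\Pi(S)),\qquad \dot\Pi=F(\Pi,a),\quad \Pi(0)=\Pi_0,\quad a(s)\in A,\quad s\in[0,S],
\]
with no other constraint. The infimum is taken over measurable controls and all associated absolutely continuous solutions. The set $A$ is compact. The state $\Pi$ has any finite dimension, and its first $n+1$ coordinates are called $(x,y)$. A dependence on time is recorded by a clock coordinate. Denoting by $K$ the set of all states visited by solutions, we require that
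\begin{itemize}
\item[-] any solution on $[0,s]$, with $0\le s<S$, can be continued up to time $S$ with any control,
\item[-] $K$ is bounded, and $\|F\|\le B$ on $K\times A$ for some $B>0$,
\item[-] $\Phi$ is $\kappa$-Lipschitz on $K$ for some $\kappa$.
\end{itemize}
A solution $\Pi$ is a \emph{lift} of $\xi\in\cS$ if its first $n+1$ coordinates are $\xi\circ\vartheta$, for some continuous non-decreasing map $\vartheta$ from $[0,S]$ onto $[0,T]$. A lift has the same peak $\max y$ and the same endpoint as $\xi$.

\begin{defn}\label{def}
Let $\eps\ge0$. A Mayer problem $\cM$ is an $\eps$-formulation of $\cP$ if
\begin{enumerate}[label=(\alph*)]
\item every solution $\Pi$ is a lift of some $\xi\in\cS$ and satisfies $\Phi(\Pi(S))\ge\max y-\eps$,
\item every $\xi\in\cS$ has a lift with $\Phi(\Pi(S))\le\max y$.
\end{enumerate}
It is exact if $\eps=0$. It is without change of time if $S=T$ and (a), (b) hold with $\vartheta$ the identity.
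\end{defn}

The value of an $\eps$-formulation lies in $[\bar y-\eps,\bar y]$, and its optimal solutions are lifts of solutions with peak at most $\bar y+\eps$. For $\eps=0$ the values coincide, and $\xi$ is optimal for $\cP$ if and only if it has a lift that is optimal for $\cM$. Equality of values alone would be an empty requirement, since the constant cost $\bar y$ meets it.

\begin{rem}\label{remMRR}
The problems $\cP_3$ and $\cP_3^\theta$ of \cite{MRR} minimize $z(T)$, with $z(0)=y_0$, $v\in[0,1]$ and respectively
\[
\dot z=g^+\big(1-v\mathbf 1_{\{z\ge y\}}\big),\qquad \dot z=g^+\big(1-ve^{-\theta(y-z)^+}\big).
\]
The proofs of \cite[Propositions 3.1 and 4.1]{MRR} show that $\cP_3$ is exact in our sense. For $\cP_3^\theta$ one has $\frac{d}{dt}e^{\theta(y-z)^+}\le\theta M$, so it is an $\eps$-formulation with $\eps=\theta^{-1}\log(1+\theta MT)$. This error is attained for $g\equiv M$ and $v\equiv1$.
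\end{rem}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We say that $F$ \emph{has modulus} $\omega$ if, for some $r_0\in(0,\infty]$,
\begin{equation}\label{mod}
\|F(\Pi,a)-F(\Pi',a)\|\le\omega(\|\Pi-\Pi'\|)\qquad\mbox{for } a\in A \mbox{ and } \Pi,\Pi'\in K \mbox{ with } \|\Pi-\Pi'\|\le r_0 .
\end{equation}
Any $F$ that is continuous on $\overline K\times A$ has some modulus. For $r>0$ and $\tau\ge0$, we denote by $\Psi_\tau(r)$ the flow of $\dot r=\omega(r)$, given by
\[
\int_r^{\Psi_\tau(r)}\frac{d\rho}{\omega(\rho)}=\tau .
\]
It is well defined because $\omega$ grows at most linearly. It increases with $r$ and $\tau$, and $\Psi_\tau(r)\ge r$.

\section{Formulations with change of time}\label{sec_change}

We run system \eqref{sys} to its end during a first part $[0,S_1]$ of the horizon, and use the remaining time to amplify any excess of $y$ over a level $z$. Fix a modulus $\omega$, a gain $\mu>0$ and $0<S_1\le S$. Let $\lambda\in C^\infty(\Rset)$ be positive on $(0,S_1)$ and zero elsewhere, with integral $T$. With an additional control $v\in[0,1]$, consider
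\begin{equation}\label{sys4}
\left\{\begin{array}{ll}
\dot\xi=\lambda(\sigma)\phi(\xi,u), & \xi(0)=(x_0,y_0)\\
\dot z=\lambda(\sigma)Mv, & z(0)=y_0\\
\dot w=\max\big(2\mu M\lambda(\sigma)(y-z),\ \omega(w^+)\big),\quad & w(0)=0\\
\dot\sigma=1, & \sigma(0)=0
\end{array}\right.
\end{equation}
and the problem
\[
\cP_4:\quad \inf\ z(S)+w(S).
\]
The right-hand side is continuous with linear growth, so $\cP_4$ is a Mayer problem in the above sense, with $\kappa=2$.

\begin{prop}\label{construct}
Problem $\cP_4$ is an $\eps$-formulation of $\cP$ with
\[
\eps=\sup_{h>0}\big(h-\Psi_{S-S_1}(\mu h^2)\big)^+ .
\]
\end{prop}

\begin{proof}
The map $\vartheta(s)=\int_0^s\lambda$ is a diffeomorphism from $(0,S_1)$ onto $(0,T)$, and equals $T$ on $[S_1,S]$. Hence the solutions of the first equation of \eqref{sys4} are exactly the functions $\xi\circ\vartheta$ with $\xi\in\cS$.

Given $\xi\in\cS$, the running maximum $m(t)=\max_{[0,t]}y$ is non-decreasing and $M$-Lipschitz. The control $v=(\dot m\circ\vartheta)/M$ on $(0,S_1)$ gives $z=m\circ\vartheta$. Then $y-z\le0$, so $w\equiv0$ is a solution and the cost is $m(T)$. This proves (b).

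Now take any solution of \eqref{sys4}. Both $z$ and $w$ are non-decreasing. Let $h=\max(y-z)\ge0$, so that $\max y\le z(S)+h$. It suffices to show that $w(S)\ge h-\eps$, and we may assume $h>0$. From $\dot y-\dot z\le M\lambda$ we get, almost everywhere,
\[
\mu\,\frac{d}{ds}\big((y-z)^+\big)^2\le2\mu M\lambda\,(y-z)^+\le\dot w .
\]
The value $h$ is reached in $[0,S_1]$, since $y-z$ is constant afterwards. Thus $w(S_1)\ge\mu h^2$. On $[S_1,S]$ one has $\dot w=\omega(w)$, whence $w(S)\ge\Psi_{S-S_1}(\mu h^2)\ge h-\eps$.
\end{proof}

For a converse, some hypothesis is needed: if $g\ge0$, then $\cP$ is already a Mayer problem. We assume that $y$ can be made to oscillate at one of its peaks.

\begin{assum}\label{steer}
There are $\xi\in\cS$, $t_0\in[0,T)$ and $u_-,u_+\in U$ such that
\begin{enumerate}[label=\roman*.]
\item $y(t)\le y(t_0)$ for $t\in[0,t_0]$,
\item $g(\xi(t_0),u_-)<0<g(\xi(t_0),u_+)$,
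\item from every point close to $\xi(t_0)$, some control keeps $y$ at or below its starting value during a time $T$.
\end{enumerate}
\end{assum}

This holds for the integrator $\dot y=u\in[-1,1]$, and for the epidemic model of Section \ref{sec_sir}. We call \emph{valley of depth $d$} of a solution a time interval at both ends of which $y=\max y$, and inside which $y$ takes the value $\max y-d$.

\begin{lem}\label{valleys}
Under Assumption \ref{steer}, there are $c>0$ and $t_1<T$ such that, for every integer $N\ge1$, some solution in $\cS$ has $N$ consecutive valleys of depth $c/N$ in $[0,t_1]$.
\end{lem}

\begin{proof}
Choose $b>0$ and a neighborhood of $\xi(t_0)$ on which iii holds, $g(\cdot,u_-)\le-b$ and $g(\cdot,u_+)\ge b$. Choose $t_1\in(t_0,T)$ such that all solutions issued from $\xi(t_0)$ at time $t_0$ stay in this neighborhood until $t_1$. Put $c=b(t_1-t_0)/2$.

Follow $\xi$ until $t_0$. Apply $u_-$ until $y=y(t_0)-c/N$, and then $u_+$ until $y=y(t_0)$. This cycle lasts at most $2c/(bN)=(t_1-t_0)/N$, so it can be performed $N$ times by time $t_1$. End with the control given by iii.
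\end{proof}

The next lemma is the source of all our lower bounds. If the two halves of a valley are run in the opposite order, the valley becomes a bump. The peak then rises by the depth of the valley, while the state at the end of the valley hardly changes.

\begin{lem}\label{exchange}
Let $\cM$ satisfy condition (a) of Definition \ref{def}, let $\Pi$ be a solution, and let $0\le s_0<s_1<s_2\le S$. Put
\[
\ell=s_2-s_0,\qquad \Delta=\ell\,\omega(2B\ell),\qquad D=y(s_0)-y(s_1)+y(s_2)-\Phi(\Pi(S)).
\]
Assume that \eqref{mod} holds for the states that solutions can visit up to time $s_2$, and that $2B\ell\le r_0$. Then there is a solution $\tilde\Pi$, with the same control as $\Pi$ on $[s_2,S]$, such that
\begin{equation}\label{ex1}
\|\tilde\Pi(s_2)-\Pi(s_2)\|\le\Delta,\qquad D\le\eps+\Delta+\kappa\|\tilde\Pi(S)-\Pi(S)\| .
\end{equation}
If moreover \eqref{mod} holds on all of $K$ and $\Psi_{S-s_2}(\Delta)<r_0$, then
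\begin{equation}\label{ex2}
D\le\eps+(1+\kappa)\Psi_{S-s_2}(\Delta).
\end{equation}
\end{lem}

\begin{proof}
Let $s_*=s_0+s_2-s_1$ and
\[
\pi(s)=\begin{cases}s+(s_1-s_0), & s\in[s_0,s_*),\\ s-(s_2-s_1), & s\in[s_*,s_2).\end{cases}
\]
The map $\pi$ translates $[s_0,s_*)$ onto $[s_1,s_2)$, and $[s_*,s_2)$ onto $[s_0,s_1)$. Let $a$ be the control of $\Pi$. Let $\tilde\Pi$ be a solution that equals $\Pi$ on $[0,s_0]$, with control $a\circ\pi$ on $[s_0,s_2)$ and $a$ afterwards.

For $s\in[s_0,s_2)$, both $\tilde\Pi(s)$ and $\Pi(\pi(s))$ are within $B\ell$ of $\Pi(s_0)$. By \eqref{mod},
\[
\big\|\dot{\tilde\Pi}(s)-\dot\Pi(\pi(s))\big\|\le\omega(2B\ell)\qquad\mbox{for a.e. } s\in[s_0,s_2).
\]
Integration over $[s_0,s_2]$ gives the first inequality of \eqref{ex1}. Integration of the $y$ coordinate over $[s_0,s_*]$, followed by (a), gives
\[
y(s_0)+y(s_2)-y(s_1)-\Delta\le\tilde y(s_*)\le\Phi(\tilde\Pi(S))+\eps .
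\]
As $\Phi$ is $\kappa$-Lipschitz, the second inequality follows.

For $s\ge s_2$, let $E(s)=\Delta+\int_{s_2}^s\omega(\|\tilde\Pi-\Pi\|)$. As long as $\|\tilde\Pi-\Pi\|\le r_0$, one has $\|\tilde\Pi-\Pi\|\le E$ and $\dot E\le\omega(E)$, so that $E(s)\le\Psi_{s-s_2}(\Delta)<r_0$. The distance therefore never reaches $r_0$, and $\|\tilde\Pi(S)-\Pi(S)\|\le\Psi_{S-s_2}(\Delta)$. Since $\Delta\le\Psi_{S-s_2}(\Delta)$, we obtain \eqref{ex2}.
\end{proof}

Consecutive valleys of $\xi\in\cS$ give consecutive valleys of the same depth for any lift. For a lift as in (b), a valley $[s_0,s_2]$ of depth $d$ contains a time $s_1$ for which $D\ge d$.

We also need two properties of the number $S^\star(\omega)\in[0,\infty]$ defined in \eqref{Sstar}.

\begin{lem}\label{calculus}$ $
\begin{enumerate}
\item $S^\star(\omega)$ is finite if and only if $\displaystyle\liminf_{r\to0^+}\frac{\omega(r)}{r\log(1/r)}>0$.
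\item If $0\le\tau<S^\star(\omega)$, then $\displaystyle\liminf_{\delta\to0^+}\frac{\Psi_\tau(\delta\omega(\delta))}{\delta}=0$.
\end{enumerate}
\end{lem}

\begin{proof}
By concavity, $q(r)=\omega(r)/r$ is non-increasing. Hence, for $\delta<1$,
\[
\frac12\,\frac{\log(1/\delta^2)}{q(\delta^2)}\le\int_{\delta^2}^\delta\frac{dr}{\omega(r)}\le\frac{\log(1/\delta)}{q(\delta)},
\]
which proves the first point.

If $q$ is bounded by some $L$, then $\Psi_\tau(\delta\omega(\delta))\le Le^{L\tau}\delta^2$ and the second point is clear. Otherwise $q(\delta)\to\infty$ as $\delta\to0$. Fix $\eta\in(0,1)$. For small $\delta$ one has $\delta^2\le\delta\omega(\delta)\le\eta\delta$, and
\[
\int_{\delta^2}^{\delta\omega(\delta)}\frac{dr}{\omega(r)}+\int_{\eta\delta}^{\delta}\frac{dr}{\omega(r)}\le\frac{\log q(\delta)+\log(1/\eta)}{q(\delta)}\longrightarrow0 .
\]
So there are arbitrarily small $\delta$ with $\int_{\delta\omega(\delta)}^{\eta\delta}dr/\omega(r)>\tau$, that is, with $\Psi_\tau(\delta\omega(\delta))<\eta\delta$.
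\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $\omega$ be a modulus and let $0<S<\infty$.
\begin{enumerate}
\item If $S>S^\star(\omega)$, then for suitable $S_1$ and $\mu$, which depend only on $\omega$ and $S$, problem $\cP_4$ is an exact formulation of $\cP$ whose dynamics has modulus $\omega$.
\item If $S\le S^\star(\omega)$ and Assumption \ref{steer} holds, then $\cP$ has no exact formulation with horizon $S$ whose dynamics has modulus $\omega$.
\end{enumerate}
\end{thm}

\begin{proof}
1. Choose $\tau\in(S^\star(\omega),S)$ and $\delta_0\in(0,1)$ such that $\int_{h^2}^h dr/\omega(r)\le\tau$ for $0<h\le\delta_0$. Take $S_1=S-\tau$ and $\mu=1/\delta_0$. If $h\le\delta_0$, then $\Psi_\tau(\mu h^2)\ge\Psi_\tau(h^2)\ge h$. If $h\ge\delta_0$, then $\Psi_\tau(\mu h^2)\ge\mu h^2\ge h$. By Proposition \ref{construct}, $\cP_4$ is exact.

By Lemma \ref{calculus}, $\omega(r)/r\to\infty$ as $r\to0$. Any function that is Lipschitz on $K$, uniformly in the control, therefore satisfies \eqref{mod} for small $r_0$. So does $w\mapsto\omega(w^+)$, because $\omega$ is non-decreasing and subadditive. The property is preserved by taking the maximum of two functions. Hence every component of \eqref{sys4} has modulus $\omega$.

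\medskip
2. Suppose that such a formulation exists. For $\delta>0$ let $N=\lceil S\max(1,2B)/\delta\rceil$. By Lemma \ref{valleys} and (b), there is a solution $\Pi$ with $\Phi(\Pi(S))\le\max y$ that has $2N$ consecutive valleys of depth $c/(2N)$.

Over the first $N$ valleys the variation of $y$ is at least $c$, so together they last at least $c/B$. Put $\tau=S-c/B$. This number does not depend on $\delta$, and $0\le\tau<S^\star(\omega)$. One of the last $N$ valleys has length $\ell\le S/N$. For that valley,
\[
2B\ell\le\delta,\qquad \Delta\le\delta\omega(\delta),\qquad S-s_2\le\tau .
\]
By Lemma \ref{calculus}, there is a sequence $\delta\to0$ along which $\Psi_\tau(\delta\omega(\delta))=o(\delta)$. Far enough along it, \eqref{ex2} applies and gives
\[
\frac{c}{2N}\le(1+\kappa)\Psi_\tau(\delta\omega(\delta))=o(\delta).
\]
This is impossible, since $N\delta$ is bounded.
\end{proof}

\begin{rem}
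Let $\omega(r)=kr\log(1/r)$ for $r\le1/e$, and $\omega(r)=k/e$ beyond. Then $\int_{h^2}^hdr/\omega(r)=(\log2)/k$ for all $h\le1/e$, so $S^\star(\omega)=(\log2)/k$. One can thus keep the horizon $S=T$, with any $k>(\log2)/T$, $S_1=T-(\log2)/k$ and $\mu=e$. Since $\int_0dr/\omega(r)=\infty$, Osgood's criterion shows that each measurable control $(u,v)$ generates exactly one solution of \eqref{sys4}.

On the other hand, $S^\star(\omega)=\infty$ when $\omega(r)=o(r\log(1/r))$. Under Assumption \ref{steer}, this rules out exact formulations with Lipschitz dynamics, whatever their horizon and dimension.
\end{rem}

\section{Formulations without change of time and approximation}\label{sec_nochange}

We now leave system \eqref{sys} as it is and add $\dot z=Mv$, with $z(0)=y_0$ and $v\in[0,1]$. We also add a variable $w\ge0$ with $w(0)=0$, for which we propose two dynamics on $[0,T)$. The first one gives the problem
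\[
\cP_5:\quad \inf\ z(T)+8w(T),\qquad \dot w=\min\left(M,\ \frac{\max\big(w,(y-z)/2\big)}{T-t}\right).
\]
The second one is rational, and uses a further control $v'\in[0,MT]$:
\[
\cP_6:\quad \inf\ z(T)+32w(T),\qquad \dot w=\frac{MQ}{1+Q},\qquad Q=\frac{4w}{M(T-t)}+\left(\frac{y-z+v'}{M(T-t)}\right)^2 .
\]
In both cases $0\le\dot w\le M$, and the dynamics is locally Lipschitz for $t<T$. At $t=T$ we set the right-hand side for $w$ equal to $0$. Each control generates exactly one solution on $[0,T]$. Before the final instant, the dynamics of $\cP_6$ is as smooth as $\phi$.

\begin{prop}\label{sameclock}
Problems $\cP_5$ and $\cP_6$ are exact formulations of $\cP$ without change of time.
\end{prop}

\begin{proof}
For (b), let $z$ be the running maximum of $y$, and in $\cP_6$ take $v'=z-y\in[0,MT]$. Then $w\equiv0$.

For (a), let $h=\max(y-z)$. As before, it suffices to treat $h>0$ and to prove $8w(T)\ge h$, respectively $32w(T)\ge h$. Let $h$ be reached at $t_*$, and put $\eta=h/(4M)$. Since $\dot y-\dot z\le M$ and $y(0)=z(0)$, one has $t_*\ge4\eta$ and
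\[
y-z\ge2M\eta\qquad\mbox{on } I:=[t_*-2\eta,\,t_*-\eta]\subset[0,T-\eta].
\]

In $\cP_5$, suppose that $w(T)<h/8=M\eta/2$. On $[0,T-\eta]$, both $w/(T-t)$ and $M\eta/(T-t)$ are at most $M$. So $(T-t)\dot w\ge w$ on this interval, and $(T-t)\dot w\ge M\eta$ on $I$. Therefore
\[
\frac{d}{dt}\big((T-t)w\big)\ge\frac{M\eta}{2}\,\mathbf 1_I\qquad\mbox{on }[0,T-\eta].
\]
Integrating, we get $w(T-\eta)\ge M\eta/2$, which contradicts the monotonicity of $w$.

In $\cP_6$, suppose that $w(T)<h/32=M\eta/8$. On $[0,T-\eta]$ one has
\[
Q\ge Q_0:=\frac{4w}{M(T-t)}+\frac{\eta^2}{2(T-t)^2}\,\mathbf 1_I\qquad\mbox{and}\qquad Q_0\le1 .
\]
Hence $\dot w\ge MQ_0/2$, that is, $\frac{d}{dt}\big((T-t)^2w\big)\ge\frac14M\eta^2\,\mathbf 1_I$. This gives $w(T-\eta)\ge M\eta/4$, again a contradiction.
\end{proof}

The singularity at time $T$ cannot be avoided in general. To measure it, consider a dynamics $F$ with a clock coordinate $t$. We say that $F$ has \emph{blow-up constant} $k\ge0$ if, uniformly in the control,
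\begin{itemize}
\item[-] for every $t'<T$, it is Lipschitz on the states of $K$ with clock at most $t'$,
\item[-] for all $t<T$ close to $T$, it is $k/(T-t)$-Lipschitz on the states of $K$ with clock $t$.
\end{itemize}
The dynamics of $\cP_5$ has blow-up constant $1$.

\begin{prop}\label{sameclocklower}
Consider formulations without change of time.
\begin{enumerate}
\item Under Assumption \ref{steer}, no exact formulation has a blow-up constant $k<1$.
\item For the integrator $\dot y=u\in[-1,1]$, no exact formulation has a dynamics that is continuous on $\overline K\times A$. Moreover, any $\eps$-formulation whose dynamics is $\theta$-Lipschitz on $K$, with $8(1+\kappa)B\theta T\ge1$, satisfies
\[
\eps\ge\frac{1}{32(1+\kappa)B\theta}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
1. By Lemma \ref{valleys}, for $d=c/N$ some solution has a valley of depth $d$ and length at most $Td/c$ in $[0,t_1]$. Take a lift as in (b). The dynamics is Lipschitz up to time $t_1$, so \eqref{ex1} holds with $\Delta=O(d^2)$ and $D\ge d$. The solutions $\Pi$ and $\tilde\Pi$ have the same clock. We apply Gronwall's lemma up to time $T-\eta$, and the bound $B$ afterwards. For small $\eta$ this gives
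\[
\|\tilde\Pi(T)-\Pi(T)\|\le Cd^2\eta^{-k}+2B\eta,
\]
with $C$ independent of $d$ and $\eta$. For $\eta=d^{2/(1+k)}$, \eqref{ex1} yields $d=O(d^{2/(1+k)})$ as $N\to\infty$. Hence $k\ge1$.

\medskip
2. For $d\le T/2$, apply $u=0$ until $T-2d$, and then $u=-1$ and $u=1$ during a time $d$ each. This creates a valley of depth $d$ with $\ell=2d$ and $s_2=T$. If $F$ has modulus $\omega$, \eqref{ex2} gives, for small $d$,
\[
d\le\eps+2(1+\kappa)\,d\,\omega(4Bd).
\]
As $\omega(4Bd)\to0$, this forces $\eps>0$. When $\omega(r)=\theta r$ and $r_0=\infty$, the inequality holds for every $d\le T/2$, and we take $d=1/(16(1+\kappa)B\theta)$.
\end{proof}

The order $1/\theta$ is attained by the classical Moreau--Yosida regularization $\dot z=\theta(y-z)^+$, $z(0)=y_0$, of the running maximum (see \cite{MM}). Indeed $z$ is then non-decreasing, and $y(t)-M/\theta\le z(t)\le\max_{[0,t]}y$. With a change of time, the error can be made exponentially small.

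Let $\lambda_0\in C^\infty(\Rset)$ be positive on $(0,1)$ and zero elsewhere, with integral $T$. In \eqref{sys4} take
\[
\omega(r)=\min(r,1),\qquad\mu=1,\qquad\lambda(\sigma)=\lambda_0(\sigma/S_1)/S_1 .
\]
The pair $(\xi,z)$ stays in a compact set that depends neither on $S_1$ nor on $S$. For $(\xi,z)$ in this set, the functions $\lambda\phi$, $\lambda Mv$ and $2M\lambda(y-z)$ have bounds and Lipschitz constants $O(1/S_1)$ as $S_1\to\infty$. We fix $S_1$ so large that all of them are at most $1$. The right-hand side of \eqref{sys4} is then bounded by $1$ and $1$-Lipschitz on $K$, for every $S\ge S_1$.

For $\theta\ge S_1/T$, we take $S=\theta T$ and bring the horizon back to $T$ by multiplying the right-hand side by $\theta$. We call the resulting problem $\cP_4^\theta$, and its value $V_\theta$.

\begin{prop}\label{rate}$ $
\begin{enumerate}
\item The dynamics of $\cP_4^\theta$ is bounded by $\theta$ and $\theta$-Lipschitz on $K$, and $\cP_4^\theta$ is an $\eps_\theta$-formulation with $\eps_\theta=\frac14e^{S_1}e^{-\theta T}$. The value $V_\theta$ is non-decreasing in $\theta$, and
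\[
V_\theta\le\bar y\le V_\theta+\eps_\theta .
\]
\item If the sets $\phi(\xi,U)$ are convex, then $\cP_4^\theta$ has optimal solutions. For any choice of them along a sequence $\theta\to\infty$, the underlying elements of $\cS$ converge uniformly, up to a subsequence, to an optimal solution of $\cP$.
\item Under Assumption \ref{steer}, any $\eps$-formulation with horizon $T$ whose dynamics is $\theta$-Lipschitz on $K$ satisfies
\[
\eps\ge\frac{c^2}{4R+2c},\qquad R=8(1+\kappa)\frac B\theta\,e^{\theta T},
\]
where $c$ is given by Lemma \ref{valleys}. For $B\le\theta$ and $\kappa\le2$, the best possible $\eps$ is therefore of exact order $e^{-\theta T}$ as $\theta\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Let $\tau=\theta T-S_1$. For $h\ge1$ one has $\Psi_\tau(h^2)\ge h$. For $h<1$ one has $\Psi_\tau(h^2)\ge\min(1,e^\tau h^2)$, and $h-e^\tau h^2\le e^{-\tau}/4$. Proposition \ref{construct} then gives the error $\eps_\theta$. After time $S_1$, the controls have no effect in \eqref{sys4} and $z+w$ is non-decreasing. Hence $V_\theta$ is non-decreasing.

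\medskip
2. The velocity sets of \eqref{sys4} are convex, so optimal solutions exist by Filippov's theorem. They are lifts of elements of $\cS$ with peak at most $\bar y+\eps_\theta$. The claim follows because $\cS$ is compact and the peak is continuous on it.

\medskip
3. Take a solution with $N$ valleys of depth $d=c/N$, and a lift as in (b). Let $[s_i,s_i']$ be the valleys of the lift. With $\omega(r)=\theta r$ and $r_0=\infty$, inequality \eqref{ex2} reads
\[
d-\eps\le2(1+\kappa)B\theta\,(s_i'-s_i)^2e^{\theta(T-s_i')} .
\]
Therefore
\[
\sqrt{(d-\eps)^+}\le\sqrt{2(1+\kappa)B\theta}\int_{s_i}^{s_i'}e^{\theta(T-s)/2}\,ds .
\]
The valleys do not overlap, and the integral over $[0,T]$ is at most $\frac2\theta e^{\theta T/2}$. Summing over $i$ and squaring gives $N^2(d-\eps)\le R$. For $N=\lceil2R/c\rceil$ we obtain
\[
\eps\ge\frac cN-\frac R{N^2}\ge\frac c{2N}\ge\frac{c^2}{4R+2c}.\qedhere
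\]
\end{proof}

\begin{rem}
Exponential convergence does not require large speeds. Given $0<\tau'<\tau<T$, take in \eqref{sys4} $S=T$, $S_1=T-\tau$, $\mu=1$ and $\omega(r)=\min(\theta r,1/(\tau-\tau'))$. On $K$, the dynamics is bounded independently of $\theta$, and is $\theta$-Lipschitz for large $\theta$. For $e^{-\theta\tau'}\le h<1$ one has
\[
\int_{h^2}^h\frac{dr}{\omega(r)}\le\frac{\log(1/h)}{\theta}+\tau-\tau'\le\tau ,
\]
so Proposition \ref{construct} gives $\eps\le e^{-\theta\tau'}$.
\end{rem}

\section{Illustrations}\label{sec_illust}

\subsection{A smooth problem with a gap in the optimal value}

Condition (b) concerns all trajectories, so one might suspect that the second part of Theorem \ref{main} is caused by trajectories that are far from optimal. The next result shows that the threshold is the same if (b) is replaced by equality of the optimal values.

\begin{prop}\label{gap}
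Let $\omega$ be a modulus with $S^\star(\omega)>0$. There is a problem $\cP$ with $n=2$, $U=[-1,1]$, a $C^\infty$ control-affine dynamics and a unique optimal control, which has the following property. Every Mayer problem with horizon $S\le S^\star(\omega)$ and dynamics of modulus $\omega$ that satisfies (a) with $\eps=0$ has a value strictly larger than $\bar y$.
\end{prop}

For $\omega(r)=r$, a rescaling of time shows that a single smooth problem has this gap for all Lipschitz dynamics and all horizons.

\begin{proof}
Let $(\tau_j)_{j\ge1}$ be positive numbers increasing strictly to $S^\star(\omega)$. By Lemma \ref{calculus}, choose $\delta_j\in(0,1/j]$ with
\[
\Psi_{\tau_j}(\delta_j\omega(\delta_j))\le8^{-j}\delta_j .
\]
Put $N_j=\lceil2^j/\delta_j\rceil$ and $d_j=2^{-j-1}/N_j$. Then $d_j\ge4^{-j-1}\delta_j$ and $\sum_j2N_jd_j=1$. Divide $[0,1)$, from left to right, into $N_1$ intervals of length $2d_1$, then $N_2$ intervals of length $2d_2$, and so on.

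Let $O_-$ be the union of $(1,2)$ and of the open left halves of these intervals. Let $O_+$ be the union of their open right halves. Take non-negative $C^\infty$ functions $\alpha_\pm$ on $\Rset$ that are positive exactly on $O_\pm$, for instance sums of bump functions with rapidly decreasing weights. With $T=2$ and zero initial condition, consider
\[
\left\{\begin{array}{l}
\dot x_1=1\\
\dot x_2=u\\
\dot y=(2-x_1)u-x_2+\alpha_-(x_1)(1+u)+\alpha_+(x_1)(1-u).
\end{array}\right.
\]
Assumption \ref{basic} holds, and
\[
y(t)=(2-t)x_2(t)+\int_0^t\big(\alpha_-\,(1+u)+\alpha_+\,(1-u)\big).
\]
Hence $y(2)\ge0$, with equality exactly when $u=\pm1$ almost everywhere on $O_\pm$. For this control $x_2\le0$, and the output is $y^\star(t)=(2-t)x_2(t)\le0$. So $\bar y=0$ and the optimal control is unique. On each interval of the $j$-th group, $y^\star$ vanishes at the ends and is at most $-d_j$ at the midpoint.

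Let $\cM$ be as in the statement. By (a) its value is at least $0$. Suppose that it equals $0$. A minimizing sequence then consists of lifts of a minimizing sequence of $\cP$. The outputs of the latter converge uniformly to $y^\star$, because $\cS$ is compact and the optimum is unique. Fix $j\ge2$ so large that
\[
d_j\le d_1,\quad \delta_j<r_0,\quad 2^j\ge S\max(1,2B),\quad 2^j>8(1+\kappa),\quad \tau_j\ge S-\frac{d_1}{2B}.
\]
Choose a solution $\Pi$ of cost at most $d_j/8$ that lifts some $\xi\in\cS$ with $|y-y^\star|\le d_j/8$ on $[0,2]$.

Select preimages, under the change of time, of the ends and midpoints of the intervals of the $j$-th group. This gives $N_j$ non-overlapping triples $s_0<s_1<s_2$, each with $D\ge d_j-4d_j/8=d_j/2$. For one of them $\ell\le S/N_j$, so that $\max(1,2B)\ell\le\delta_j$ and $\Delta\le\delta_j\omega(\delta_j)$. Before $s_0$, the coordinate $y$ has gone from $0$ to a value at most $-d_1/2$. Hence $s_0\ge d_1/(2B)$ and $S-s_2\le\tau_j$. Now \eqref{ex2} gives
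\[
\tfrac12\,4^{-j-1}\delta_j\le\tfrac12d_j\le(1+\kappa)8^{-j}\delta_j ,
\]
that is, $2^j\le8(1+\kappa)$. This contradicts the choice of $j$.
\end{proof}

\subsection{The peak of an epidemic}\label{sec_sir}

The application treated in \cite{MRR} is the SIR model
\[
\left\{\begin{array}{l}
\dot x=-(1-u)\beta xy\\
\dot y=(1-u)\beta xy-\gamma y
\end{array}\right.\qquad u\in[0,u_{max}],
\]
where $x$ and $y$ are the susceptible and infected fractions, $\beta,\gamma>0$ and $u_{max}\in(0,1)$. Solutions stay in the triangle $x,y\ge0$, $x+y\le1$. After a cut-off far from this triangle, Assumption \ref{basic} holds, and one can take $M=\max(\beta,\gamma)$.

Suppose that $y_0>0$ and $\beta x_0>\gamma$. With $u=0$, the output increases until the finite time $t_p$ at which $\beta x=\gamma$. Suppose also that $T\ge t_p$. At a time $t_0$ slightly smaller than $t_p$ one has
\[
(1-u_{max})\beta x(t_0)<\gamma<\beta x(t_0).
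\]
Points i and ii of Assumption \ref{steer} thus hold with $u_+=0$ and $u_-=u_{max}$. Point iii holds with the constant control $u_{max}$, because $x$ is non-increasing. By Theorem \ref{main}, this problem has an exact formulation with modulus $\omega$ and horizon $S$ if and only if $S>S^\star(\omega)$. In particular it has none with Lipschitz dynamics, although the model is polynomial.

In \cite{MRR} a budget on $\int_0^Tu$ is imposed as well, through an additional state and a target. Lifts preserve endpoints, so $\cP_4$, $\cP_5$, $\cP_6$ and the error bound for $\cP_4^\theta$ remain valid when the same target is imposed on both problems. Our lower bounds are stated for problems without target.

\section{Discussion and conclusions}\label{sec_conclusion}

The discontinuous dynamics of \cite{MRR} can be replaced by a log-Lipschitz one after a change of time. In the original time, it can be replaced by one that is regular until the final instant. When the output can be steered at a peak, \eqref{Sstar} describes exactly the possible moduli and horizons, for formulations in the sense of Definition \ref{def}. Table \ref{tab} summarizes the comparison. Our formulations need one more state variable than those of \cite{MRR}, and they depend on time.

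\begin{table}[ht!]
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
Formulation & $\cP_3$ \cite{MRR} & $\cP_3^\theta$ \cite{MRR} & $\cP_4$ & $\cP_4^\theta$ & $\cP_5$, $\cP_6$\\
\hline\hline
error $\eps$ & $0$ & $O(\theta^{-1}\log\theta)$ & $0$ & $O(e^{-\theta T})$ & $0$\\
dynamics & discontinuous & $O(\theta)$-Lipschitz & log-Lipschitz & $\theta$-Lipschitz & singular at $T$ only\\
change of time & no & no & yes & yes & no\\
added states & 1 & 1 & 2 and a clock & 2 and a clock & 2 and a clock
\end{tabular}
\caption{Unconstrained formulations of problem $\cP$}\label{tab}
\end{center}
\end{table}

These results concern regularity, and we make no claim about numerical performance. The flow of $\cP_4^\theta$ can amplify perturbations by a factor of order $e^{\theta T}$, so its moderate Lipschitz constant does not imply good conditioning. How the new formulations behave after discretization remains to be studied.

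\end{document}
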